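# A SHORT PROOF OF THE COMPLEXITY BOUND FOR $L_{1,\infty}$-WEIGHT NORMALIZED DEEP NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wen et al. (2021) bounded the Rademacher complexity of $L_{1,\infty}$-weight normalized deep neural networks with a bias neuron in every layer and a general Lipschitz activation. We give a short, self-contained proof of their theorem, including its constants. The usual approach carries an exponential moment through the layers and needs the Ledoux–Talagrand comparison theorem for convex functions. We instead carry the expected excess over a fixed threshold. For this quantity, contraction follows from a one-line identity, and each bias neuron contributes one term to a sum. A single recursion gives a bound that implies both inequalities of the theorem. It also removes the growth in depth when the normalization constant times the Lipschitz constant is less than one.

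*Key words and phrases:* Contraction, deep neural networks, generalization, Rademacher complexity, weight normalization.

## 1. Introduction

Deep neural networks (DNNs) often have more parameters than there are observations, so it is useful to measure their capacity by the size of the weights. One way is to bound the $L_1$ norm of the weights entering each neuron, including its bias. Under this constraint, Wen et al. (2021, Theorem 1) proved a Rademacher complexity bound that does not involve the widths. Apart from the scale of the network, it grows as the square root of the depth $k$. Their generalization bounds rest on this theorem.

Bounds of this kind are obtained by removing one layer at a time. Doing so directly in expectation loses a factor of two per layer (Bartlett and Mendelson (2002); Neyshabur, Tomioka and Srebro (2015)). For networks without biases, Golowich, Rakhlin and Shamir (2018) reduced $2^k$ to $\sqrt{k}$ by removing the layers inside an exponential moment. This requires the convex comparison theorem of Ledoux and Talagrand (1991, equation (4.20)). Xu and Wang (2018) treated ReLU networks with biases, separating each bias from the rest of its layer by an optimized Hölder inequality. Recent work on general activations continues to follow the strategy of Golowich, Rakhlin and Shamir (Nakhleh and Nowak (2026)).

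We keep the layer-by-layer scheme, but apply it to $\mathbb{E}(Z-t)_+$, where $Z$ is the Rademacher supremum and $t$ is a threshold. The main observation is that $(Z-t)_+$ is itself a supremum of *affine* functions of the random signs: the positive part merely adds the zero function as a competitor. The elementary contraction argument of Meir and Zhang (2003) therefore applies, and no comparison theorem for convex functions is needed. The use of a threshold to bound an expected maximum is classical; see Lai and Robbins (1976).

This choice has three benefits. First, the proof uses no inequality deeper than $y\le e^{y-1}$ and $\cosh y\le e^{y^2/2}$. Second, bias neurons and input coordinates are handled by the same estimate. Third, one calculation covers all normalization constants and gives a sharper result.

Section 2 defines the networks, and Section 3 states the bounds. Section 4 contains the whole proof of the main theorem, and Section 5 compares it with earlier arguments. Two consequences are proved in the Supplementary Material at the end.

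## 2. The Model

Let $\mathcal{X}=[-1,1]^{m_1}$. The activation $\sigma:\mathbb{R}\to\mathbb{R}$ is $\rho_\sigma$-Lipschitz, where $\rho_\sigma>0$, and satisfies $\sigma(0)=0$. Scalar functions act on vectors coordinatewise. A network with $k$ hidden layers and widths $\boldsymbol{d}=(d_0,\ldots,d_{k+1})$, where $d_0=m_1$ and $d_{k+1}=1$, is a function

$$
f=T_{k+1}\circ\sigma\circ T_k\circ\cdots\circ\sigma\circ T_1,\qquad T_\ell(\mathbf{u})=\tilde{\mathbf{V}}_\ell^T(1,\mathbf{u}^T)^T,\quad \tilde{\mathbf{V}}_\ell\in\mathbb{R}^{(d_{\ell-1}+1)\times d_\ell}.
$$

Write $\|T_\ell\|_{1,\infty}$ for the largest $L_1$ norm of a column of $\tilde{\mathbf{V}}_\ell$. For the output layer, which has one column, we also write $\|T_{k+1}\|_1$.

In the notation of Wen et al. (2021), $\mathcal{S}_c^{k,\boldsymbol{d},\sigma}$ consists of the networks with $\|T_\ell\|_{1,\infty}\le c$ for $\ell=1,\ldots,k$. The subclass $\mathcal{SN}_{c,o}^{k,\boldsymbol{d},\sigma}$ is defined by the further constraint $\|T_{k+1}\|_1\le o$. Throughout, put

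$$
a=c\rho_\sigma,\qquad M=\max(1,a^k),\qquad z_+=\max(z,0).
$$

## 3. The Learning Theory

### 3.1. Rademacher complexities

Let $\epsilon_1,\ldots,\epsilon_n$ be independent uniform signs. For a sample $S=\{\boldsymbol{x}_1,\ldots,\boldsymbol{x}_n\}$ and a function class $\mathcal{F}$, set

$$
\widehat{\mathfrak{R}}_S(\mathcal{F})=\mathbb{E}\sup_{f\in\mathcal{F}}\frac1n\sum_{i=1}^n\epsilon_if(\boldsymbol{x}_i).
$$

Its expectation over an i.i.d. sample is denoted by $\mathfrak{R}_n(\mathcal{F})$.

**Theorem 1.** *For every $k\ge0$, all $c,o>0$, all widths, and every sample $S\subseteq\mathcal{X}$ of size $n$,*

$$
\widehat{\mathfrak{R}}_S(\mathcal{SN}_{c,o}^{k,\boldsymbol{d},\sigma})\le\frac{o}{\sqrt n}\sqrt{M^2(k+3)\log4+2a^{2k}\log m_1}.\tag{3.1}
$$

*In particular,*

$$
\widehat{\mathfrak{R}}_S(\mathcal{SN}_{c,o}^{k,\boldsymbol{d},\sigma})\le o\sqrt{\frac{(k+1)\log16}{n}}\left(\sum_{\ell=0}^ka^\ell+a^k\right)+oa^k\sqrt{\frac{2\log(2m_1)}{n}},\tag{3.2}
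$$

*and, when $a\ge1$,*

$$
\widehat{\mathfrak{R}}_S(\mathcal{SN}_{c,o}^{k,\boldsymbol{d},\sigma})\le\frac{oa^k}{\sqrt n}\left(\sqrt{(k+3)\log4}+\sqrt{2\log(2m_1)}\right).\tag{3.3}
$$

**Remark 1.** Inequalities (3.2) and (3.3) are Theorem 1 of Wen et al. (2021), with the same hypotheses and constants. For fixed $a<1$, the bound (3.2) grows like $\sqrt k$. Choosing a different threshold in our proof removes this growth.

**Proposition 1.** *In the setting of Theorem 1, if $a<1$, then*

$$
\widehat{\mathfrak{R}}_S(\mathcal{SN}_{c,o}^{k,\boldsymbol{d},\sigma})\le\frac{o}{\sqrt n}\left(\sqrt{\frac{\log16}{1-a^2}+2a^{2k}\log m_1}+\frac14\right).
$$

### 3.2. Generalization bounds for regression

Let $(\boldsymbol{x}_i,y_i)$, $i=1,\ldots,n$, be i.i.d. copies of $(\boldsymbol{x},y)$, with $\boldsymbol{x}\in\mathcal{X}$. Suppose that the loss $L$ takes values in $[0,1]$ and is 1-Lipschitz in its first argument. Define

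$$
\mathcal{E}_L(f)=\left|\mathbb{E}L(f(\boldsymbol{x}),y)-\frac1n\sum_{i=1}^nL(f(\boldsymbol{x}_i),y_i)\right|.
$$

The regression bound of Wen et al. (2021, Theorem 2) then follows from (3.3) by a standard argument.

**Theorem 2.** *Let $a\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal{S}_c^{k,\boldsymbol{d},\sigma}$ satisfies*

$$
\begin{aligned}
\mathcal{E}_L(f)\le{}&\sqrt{\frac{\log(2/\delta)+2\log(\|T_{k+1}\|_1+2)}{2n}}\\
&+\frac{2(\|T_{k+1}\|_1+1)a^k}{\sqrt n}\left(\sqrt{(k+3)\log4}+\sqrt{2\log(2m_1)}\right).
\end{aligned}
$$

**Remark 2.** Wen et al. write the boundedness condition as $|L|\le1$. We take the loss to be nonnegative, as it is in their examples. For a signed loss, the same proof applied to $(1+L)/2$ gives the bound with its first term doubled.

## 4. The Proof

### 4.1. The excess over a threshold

Fix $t>0$. For $\boldsymbol{v}\in\mathbb{R}^n$ and a nonempty bounded set $A\subseteq\mathbb{R}^n$, define

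$$
X(\boldsymbol{v})=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_iv_i,\qquad H(A)=\mathbb{E}\sup_{\boldsymbol{v}\in A}\,(X(\boldsymbol{v})-t)_+.
$$

Let $\operatorname{aconv}A$ denote the convex hull of $A\cup(-A)$.

**Lemma 1.** *The functional $H$ has the following properties.*

(a) $H(\operatorname{aconv}(B_1\cup\cdots\cup B_q))\le2\sum_{j=1}^qH(B_j)$.

(b) *If $\phi:\mathbb{R}\to\mathbb{R}$ is 1-Lipschitz and $\phi(0)=0$, then $H(\phi(A))\le H(A)$.*

(c) *If $r>0$ and $\boldsymbol{v}\in[-r,r]^n$, then $H(\{\boldsymbol{v}\})\le h(r)$, where $h(r)=\dfrac{r^2}{et}\,e^{-t^2/(2r^2)}$.*

**Proof.** (a) Taking a convex hull does not change the supremum of the linear function $X$. A maximum of nonnegative numbers is at most their sum, and $H(-B_j)=H(B_j)$ by the symmetry of the signs.

(b) Let $P=\{(-t,\boldsymbol{v}):\boldsymbol{v}\in A\}\cup\{(0,\mathbf{0})\}$. Because $\phi(0)=0$,

$$
H(\phi(A))=\mathbb{E}\sup_{(b,\boldsymbol{v})\in P}\{b+X(\phi(\boldsymbol{v}))\},\qquad H(A)=\mathbb{E}\sup_{(b,\boldsymbol{v})\in P}\{b+X(\boldsymbol{v})\}.
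$$

We remove $\phi$ from one coordinate $i$ at a time. Condition on the other signs, and for $p=(b,\boldsymbol{v})$ let $u(p)$ collect the terms that do not involve $\epsilon_i$. Adding the two cases $\epsilon_i=\pm1$ gives

$$
2\,\mathbb{E}_{\epsilon_i}\sup_{p}\left\{u(p)+\frac{\epsilon_i\phi(v_i)}{\sqrt n}\right\}=\sup_{p,p'}\left\{u(p)+u(p')+\frac{|\phi(v_i)-\phi(v_i')|}{\sqrt n}\right\}.\tag{4.1}
$$

The absolute value is allowed because $p$ and $p'$ can be exchanged. The same formula holds with the identity map in place of $\phi$, and that replacement cannot decrease the right side.

(c) For $\lambda>0$, we have $z_+\le e^{\lambda z-1}/\lambda$ and $\mathbb{E}e^{\lambda X(\boldsymbol{v})}=\prod_i\cosh(\lambda v_i/\sqrt n)\le e^{\lambda^2r^2/2}$. Hence $H(\{\boldsymbol{v}\})\le e^{\lambda^2r^2/2-\lambda t}/(e\lambda)$. Take $\lambda=t/r^2$. $\square$

### 4.2. Proof of Theorem 1

Let $\mathbf{1}\in\mathbb{R}^n$ be the vector of ones, and let $\boldsymbol{\xi}_j\in[-1,1]^n$ list the $j$th coordinates of the sample points. Define

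$$
A_0=\operatorname{aconv}\{\mathbf{1},\boldsymbol{\xi}_1,\ldots,\boldsymbol{\xi}_{m_1}\},\qquad A_\ell=\operatorname{aconv}\big(\{\mathbf{1}\}\cup\sigma(cA_{\ell-1})\big).
$$

By induction, the pre-activation values on $S$ of any neuron in hidden layer $\ell$ form a vector in $cA_{\ell-1}$, and the output values form a vector in $oA_k$. Since $z\le t+(z-t)_+$,

$$
\frac{\sqrt n}{o}\,\widehat{\mathfrak{R}}_S(\mathcal{SN}_{c,o}^{k,\boldsymbol{d},\sigma})\le t+H(A_k).\tag{4.2}
$$

For $r>0$, the set $r\sigma(cA_{\ell-1})$ is the image of $raA_{\ell-1}$ under the 1-Lipschitz map $z\mapsto r\sigma(z/(r\rho_\sigma))$, which fixes zero. Lemma 1 therefore gives

$$
H(rA_\ell)\le2h(r)+2H(raA_{\ell-1}),\qquad H(rA_0)\le2(1+m_1)h(r).
$$

Starting from $\ell=k$ and $r=1$, we obtain

$$
H(A_k)\le\sum_{j=0}^k2^{j+1}h(a^j)+2^{k+1}m_1h(a^k).\tag{4.3}
$$

Choose the threshold to cancel these multiplicities:

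$$
t^2=M^2(k+2)\log4+2a^{2k}\log m_1.
$$

Since $a^j\le M$ for $0\le j\le k$, each of the numbers $h(a^j)$ and $m_1h(a^k)$ is at most $2^{-(k+2)}M^2/(et)$. Thus $H(A_k)\le3M^2/(2et)\le0.6M^2/t$. Using $t^2\ge2M^2$,

$$
(t+H(A_k))^2\le t^2+(1.2+0.18)M^2\le t^2+M^2\log4.
$$

Together with (4.2), this proves (3.1).

The square root in (3.1) is at most $M\sqrt{(k+3)\log4}+a^k\sqrt{2\log(2m_1)}$. This gives (3.3), where $M=a^k$. It also gives (3.2), because

$$
M\sqrt{k+3}\le\sqrt{2(k+1)}\left(\sum_{\ell=0}^ka^\ell+a^k\right).
$$

Indeed, for $k\ge1$ we have $k+3\le2(k+1)$ and $M\le\sum_{\ell=0}^k a^\ell$, while for $k=0$ the inequality reads $\sqrt3\le2\sqrt2$. $\square$

## 5. Comparison with Other Proofs

The shortest earlier route that we know treats each bias as an ordinary neuron and invokes Golowich, Rakhlin and Shamir (2018, Theorem 2). Xu and Wang (2018, Proposition 1) do this for ReLU, using $\sigma(1)=1$, and obtain

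$$
\frac{2o}{\sqrt n}\max(1,c^k)\sqrt{k+2+\log(m_1+1)}.
$$

This does not imply (3.2), because its dimension term lacks the factor $c^k$ when $c<1$. Their Proposition 2, with $p=1$, gives exactly (3.2) for ReLU by a longer induction. Table 1 compares that argument with ours. We have not consulted the online supplement in which Wen et al. (2021) give their own proof.

Table 1. Ingredients of two proofs of (3.2).

| Step | Xu and Wang (2018) | Section 4 |
|---|---|---|
| Induction | Exponential moment bound, tracking a mean and a variance parameter | One linear recursion |
| Activation | Convex comparison theorem | Identity (4.1) |
| Bias neuron | Hölder's inequality, optimized at each layer | One summand $2h(r)$ |
| Input layer | Exponential moment bound for a maximum of Rademacher sums | $m_1$ more copies of that summand |

In our proof, exponentials appear only after all suprema have been removed. Each term of (4.3) concerns a single Rademacher sum and can use its own value of $\lambda$. This is why the different scales of the biases and the inputs need no separate treatment.

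The proof is also more elementary in the bias-free setting. Lemma 2 of Golowich, Rakhlin and Shamir (2018) allows any nonnegative increasing convex function, including $(z-t)_+$. It rests on the Ledoux–Talagrand theorem, whose classical proof is a case analysis on the signs and order of two coordinates. Lemma 1(b) is a special case of that theorem, and the point of our choice is that (4.1) proves this case directly.

## 6. Conclusion

We have proved the complexity theorem of Wen et al. (2021), in the stronger form (3.1), from three elementary properties of the expected excess over a threshold. These properties account for the weights, the activation, and the bias and input neurons, respectively. We have not addressed whether the factor $\sqrt k$ is necessary when $c\rho_\sigma\ge1$.

## Supplementary Material

**Proof of Proposition 1.** Inequalities (4.2) and (4.3) hold for every $t>0$. Take

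$$
t^2=\frac{\log16}{1-a^2}+2a^{2k}\log m_1.
$$

Since $(j+1)a^{2j}\le\sum_{i=0}^ja^{2i}\le1/(1-a^2)$, we have $h(a^j)\le4^{-(j+1)}/(et)$ and $m_1h(a^k)\le4^{-(k+1)}/(et)$. Hence (4.3) gives

$$
H(A_k)\le\frac1{et}\left(\sum_{j=0}^k2^{-(j+1)}+2^{-(k+1)}\right)=\frac1{et}\le\frac{1}{e\sqrt{\log16}}<\frac14.
$$

Now apply (4.2). $\square$

**Proof of Theorem 2.** We use the following result (Mohri, Rostamizadeh and Talwalkar (2012, Theorem 3.1)). Let $\mathcal{G}$ be a class of $[0,1]$-valued functions, and let $z_1,\ldots,z_n$ be i.i.d. With probability at least $1-\eta$, every $g\in\mathcal{G}$ satisfies

$$
\mathbb{E}g(z_1)-\frac1n\sum_{i=1}^ng(z_i)\le2\mathfrak{R}_n(\mathcal{G})+\sqrt{\frac{\log(1/\eta)}{2n}}.
$$

For each integer $j\ge1$, let $\mathcal{G}_j$ consist of the functions $(\boldsymbol{x},y)\mapsto L(f(\boldsymbol{x}),y)$ with $f\in\mathcal{SN}_{c,j}^{k,\boldsymbol{d},\sigma}$. Identity (4.1) holds for any bounded family and does not require $\phi(0)=0$. Applying it with $\phi=L(\cdot,y_i)$ in coordinate $i$ gives $\mathfrak{R}_n(\mathcal{G}_j)\le\mathfrak{R}_n(\mathcal{SN}_{c,j}^{k,\boldsymbol{d},\sigma})$. By symmetry, $1-\mathcal{G}_j$ has the same complexity as $\mathcal{G}_j$.

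Apply the cited result to $\mathcal{G}_j$ and $1-\mathcal{G}_j$ with $\eta=\delta/\{2j(j+1)\}$. The failure probabilities sum to $\delta$. Outside these events, for any given $f$, take $j=\lfloor\|T_{k+1}\|_1\rfloor+1$. Then $j\le\|T_{k+1}\|_1+1$ and $j(j+1)\le(\|T_{k+1}\|_1+2)^2$, so (3.3) completes the proof. $\square$
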